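\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{main}{Main Theorem}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}\newcommand{\cV}{\mathcal V}
\newcommand{\dC}{\mathbb C}\newcommand{\dI}{\mathbb I}\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Adaptivity Saves a Dimension Factor in Quantum Process Tomography in the Induced Trace Norm}
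\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How many uses of a quantum channel does it take to predict its output on every input, and does it help to choose the experiments adaptively? For a $d$-dimensional channel, incoherent measurements and error $\eps$ in diamond norm, the answer is known to be $\Theta(d^6/\eps^2)$ with or without adaptivity. We solve the problem for inputs entangled with a reference system of any dimension $k\le d$. Non-adaptive strategies have complexity $\Theta(kd^5/\eps^2)$, while adaptive strategies have complexity $\tilde\Theta(\min\{k^2d^4/\eps^4,\,kd^5/\eps^2\})$. In particular, in the induced trace norm ($k=1$) at constant precision, adaptivity lowers the cost of learning an arbitrary channel from $\Theta(d^5)$ to $\tilde\Theta(d^4)$. The algorithms use no ancilla, and the lower bounds allow ancillas of any size.
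\end{abstract}

Process tomography was introduced in order to predict what a device does to any state that is fed into it \cite{CN97,PCZ97}. The device is an unknown channel $\cN:\dC^{\din\times\din}\to\dC^{\dout\times\dout}$. We ask the learner for a channel $\tilde\cN$ such that
\begin{equation}\label{goal}
\|\cN-\tilde\cN\|_{(k)}:=\max_\rho\|\id_k\otimes(\cN-\tilde\cN)(\rho)\|_1\le\eps ,
\end{equation}
where $\rho$ ranges over the states on $\dC^k\otimes\dC^{\din}$. For $k=1$ this is the induced trace norm: every output state is predicted to within $\eps$. For $k=\din$ it is the diamond norm. In general, \eqref{goal} lets us replace $\cN$ by $\tilde\cN$, at a cost $\eps$ per call, in any circuit whose other quantum registers have total dimension at most $k$.

We study incoherent strategies, which measure after each use of the channel. Oufkir \cite{Ouf23} proved that their non-adaptive complexity in diamond norm is $\tilde\Theta(\din^3\dout^3/\eps^2)$, and asked whether adaptivity can lower it. Bravo-Prieto, Gong and Mele \cite{BGM26} showed that it cannot. The same holds for state tomography in trace distance \cite{CHL23}. These results suggest that, for unstructured objects and trace-type distances, random experiments fixed in advance are always optimal. We show that this is false for channels as soon as $k$ is well below $\eps^2\din$.

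\textbf{Contribution} We determine both complexities for every $k$.

\begin{main}
Let $1\le k\le\din\le\dout$, $\dout\ge2$ and $\eps\le\eps_0$, where $\eps_0>0$ is a universal constant. The optimal number of incoherent measurements for achieving \eqref{goal} with probability $2/3$ is
\[
\Theta\Big(\frac{k\din^2\dout^3}{\eps^2}\Big)\ \text{ without adaptivity},\qquad
\tilde\Theta\Big(\frac{k\din\dout^3}{\eps^2}\min\Big\{\din,\frac k{\eps^2}\Big\}\Big)\ \text{ with adaptivity}.
\]
The tilde hides a single factor $\log(\din\dout)$ in the upper bound.
\end{main}

For $\din=\dout=d$ the two extreme cases read as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & non-adaptive & adaptive\\\hline
diamond norm \cite{Ouf23,BGM26} & $\Theta(d^6/\eps^2)$ & $\Theta(d^6/\eps^2)$\\
induced trace norm (this work) & $\Theta(d^5/\eps^2)$ & $\tilde\Theta(\min\{d^4/\eps^4,\,d^5/\eps^2\})$
\end{tabular}
\end{center}
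State tomography of the outputs of $d$ basis states already takes order $d^4$ measurements. So, at constant precision, an adaptive learner can handle all superpositions of these states with only a logarithmic overhead. The unusual rate $\eps^{-4}$ is necessary throughout the range $\eps\ge d^{-1/2}$.

The main ingredient is the adaptive algorithm (Theorem~\ref{thm:ub}). It must find, among exponentially many inputs, those on which its current hypothesis is wrong. One such search costs about as much as the whole budget, and the hypothesis changes at every step. We get around this by expanding the squared Hilbert--Schmidt error. The term that is quadratic in $\cN$ does not involve the hypothesis, so we estimate it once, for all inputs together, using a few fixed random bases. The term that couples $\cN$ to the hypothesis is linear in $\cN$, and a single use of the channel gives an unbiased estimate of it for all inputs. This suffices to run a repeated game between the hypothesis and the input.

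Both lower bounds (Theorem~\ref{thm:lb}) come from one family of channels, which is block diagonal in a hidden input basis. A non-adaptive learner cannot align its inputs with the blocks.

\textbf{Related work} The diamond-norm algorithm of \cite{Ouf23} builds on projected least squares \cite{GKKT20,SKKG22}. Diamond-norm tomography is now also understood for entangled strategies \cite{MB25,CGO26}, and for incoherent strategies at bounded Kraus rank \cite{CO26}. The last work uses adaptive inputs, without showing that they are needed. For states, adaptivity is known to improve the dependence on the precision when the error is the infidelity \cite{CHL23}. Prediction of local observables on average over the input is studied in \cite{HCP23}. The norms in \eqref{goal} are standard in channel discrimination \cite{BCP19}, and Lancien and Winter \cite{LW24} showed that channels can be compressed in the induced trace norm. We know of no earlier tight sample complexity for general channels in these norms with $k\ll\din$.

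Several of our tools are borrowed. Solving a game with two no-regret learners, also under noisy feedback, is classical \cite{FS99,NJLS09}. The hypothesis update is the matrix exponentiated gradient method \cite{TRW05}, and online learning of Choi matrices appears in \cite{RCEK24,BGG24}. Random bases were used to estimate Hilbert--Schmidt quantities of a single state in \cite{vEB12,BCL20}. The second half of Lemma~\ref{lem:dist} is a detector tomography bound of the kind studied in \cite{ZRK25}. Our lower bound perturbs the depolarizing channel as in \cite{Ouf23}. It controls mutual information by Fisher information \cite{GM00,ALPC19}, as was done for tomography in \cite{KLMR26,CO26}.

\section{Preliminaries}
To shorten the formulas we write $a=\din$ and $b=\dout$, and we assume $b\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural, and $\|\cdot\|_p$ is the Schatten $p$-norm. For a Hermiticity-preserving map $\Phi$ and a unit vector $v$ we put
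\[
\Phi(v):=\Phi(\proj v),\qquad \|\Phi\|_{1\to2}:=\max_v\|\Phi(v)\|_2 .
\]
By the spectral theorem, $\|\Phi(X)\|_2\le\|\Phi\|_{1\to2}\|X\|_1$ for Hermitian $X$. We use the unnormalized Choi matrix $J_\Phi=\sum_{i,j}\ket i\bra j\otimes\Phi(\ket i\bra j)$, which satisfies $\tr[W\Phi(\rho)]=\tr[(\rho^T\otimes W)J_\Phi]$. The map $\Phi$ is a channel exactly when $J_\Phi\succeq0$ and $\tr_2J_\Phi=\dI$.

Fix a $1/4$-net $\cV$ of the unit sphere of $\dC^a$ with $|\cV|\le 9^{2a}$. Since $\|\proj v-\proj{v'}\|_1\le2\|v-v'\|$, we have
\begin{equation}\label{net}
\|\Phi\|_{1\to2}\le2\max_{v\in\cV}\|\Phi(v)\|_2 .
\end{equation}

\paragraph{Incoherent strategies} In each of $N$ steps the learner prepares a state of the input and an ancilla, applies $\cN$ once, and measures everything with a POVM that has finitely many outcomes. The ancilla may have any dimension, unrelated to $k$. The strategy is \emph{ancilla-free} if there is none. The outcome $x$ of one step has probability $\tr(T_xJ_\cN)$, where $T_x\succeq0$ and $\sum_xT_x=\tau\otimes\dI$ for a state $\tau$ (see e.g.\ \cite[Lemma 1]{BGM26}). In particular,
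\begin{equation}\label{tester}
\sum_x\tr T_x=b .
\end{equation}

\paragraph{Adaptive and non-adaptive strategies} Every strategy may use a random seed. In a \emph{non-adaptive} strategy, the inputs and POVMs depend on the seed only. In an \emph{adaptive} strategy, they may also depend on earlier outcomes. A strategy is correct if, for every $\cN$, it achieves \eqref{goal} with probability at least $2/3$.

\paragraph{Probabilistic tools} We use three standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Section 2.8]{Ver18}. Call $X$ $B$-subexponential if $(\E|X|^p)^{1/p}\le Bp$ for all integers $p\ge1$. If the $X_i$ are independent, centered and $B$-subexponential, then $\sum_i\lambda_iX_i$ is $CB\|\lambda\|_2$-subexponential. The average of $n$ of them exceeds $t\in(0,B]$ with probability at most $e^{-cnt^2/B^2}$.
\item \emph{Concentration of the Haar measure} \cite{MM13}. Let $F$ be a function of independent Haar unitaries $U_i$ of size $b$ that is $B$-Lipschitz for the metric $(\sum_i\|U_i-U_i'\|_2^2)^{1/2}$. Then $|F-\E F|>t$ with probability at most $2e^{-bt^2/(12B^2)}$.
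\item \emph{The log-Sobolev inequality.} Let $\pi$ be the centered Gaussian of covariance $\sigma^2\mathrm{Id}$, conditioned on a convex body. Then for smooth $f>0$,
\begin{equation}\label{lsi}
\E_\pi\Big[f\log\frac f{\E_\pi f}\Big]\le\frac{\sigma^2}2\,\E_\pi\frac{\|\nabla f\|^2}f .
\end{equation}
This follows from the Gaussian case and Caffarelli's contraction theorem \cite{Caf00}.
\end{itemize}

\section{Lower bound}
The bounds in this section hold for all dimensions and allow ancillas.

\begin{theorem}\label{thm:lb}
Let $1\le k\le a$ and $\eps\le\eps_0$. A correct incoherent strategy needs
\[
N=\Omega\Big(\frac{kab^3}{\eps^2}\min\Big\{a,\frac k{\eps^2}\Big\}\Big)
\]
measurements. If it is non-adaptive, it needs $N=\Omega(ka^2b^3/\eps^2)$.
\end{theorem}

\begin{proof}
Let $G$ be a standard Gaussian in the space of Hermitian $D\times D$ matrices with the Hilbert--Schmidt inner product. It is standard that $\E\|G\|_\infty\le C_0\sqrt D$ for a universal $C_0\ge1$, and that $\E\tr G^4=2D^3+D\le 3D^3$. Let $K\ge1$ be a constant to be fixed in Lemma~\ref{lem:ball}. Set $\eps_0=1/(8C_0K)$ and $\sigma=K\eps/\sqrt{kb}$, and choose an integer block size $m$ with
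\begin{equation}\label{m}
k\le m\le\min\{a,\ k\eps_0^2/\eps^2\}.
\end{equation}
Let $\cH$ be the space of Hermitian matrices $X$ on $\dC^m\otimes\dC^b$ with $\tr_2X=0$. For an isometry $S:\dC^k\to\dC^m$ write $X^S=(S^\dagger\otimes\dI)X(S\otimes\dI)$. With $S$ Haar distributed, define the convex body
\[
\cB=\big\{X\in\cH:\ \|X\|_\infty\le\tfrac12,\quad \E_S\|X^S\|_4^4\le12\sigma^4(kb)^3\big\}.
\]
The centered Gaussian $\gamma$ of covariance $\sigma^2\mathrm{Id}$ on $\cH$ satisfies $\gamma(\cB)\ge1/2$. Indeed, $X\sim\gamma$ is the orthogonal projection of $\sigma G$ on $\cH$, with $D=mb$, so $X=\E[\sigma G\,|\,X]$. Moreover, $G^S$ is a standard Gaussian matrix of size $kb$. Jensen's inequality gives $\E\|X\|_\infty\le C_0\sigma\sqrt{mb}\le1/8$ and $\E\|X^S\|_4^4\le3\sigma^4(kb)^3$. By Markov's inequality, each of the two conditions fails with probability at most $1/4$.

Let $r=\lfloor a/m\rfloor$. Draw $\theta=(\theta_1,\dots,\theta_r)$ from the measure $\pi$ obtained by conditioning $\gamma^{\otimes r}$ on $\cB^r$. The number of real parameters is
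\[
n=rm^2(b^2-1)\ge\max\{3r,\ \tfrac38amb^2\}.
\]
Independently, draw a Haar unitary $U$ of size $a$. Let $V_j:\dC^m\to\dC^a$ consist of its $j$-th group of $m$ columns. The unknown channel $\cN_{\theta,U}$ has Choi matrix
\[
J_{\theta,U}=\frac1b\Big(\dI+\sum_{j=1}^r(V_j\otimes\dI)\,\theta_j\,(V_j^\dagger\otimes\dI)\Big).
\]
It is a valid channel because $\tr_2J_{\theta,U}=\dI$ and $J_{\theta,U}\succeq\dI/(2b)$. We first show that no estimate is close to a large part of this family.

\begin{lemma}\label{lem:ball}
If $K$ is a large enough universal constant, then for every $U$ and every channel $\tilde\cN$,
\[
\pi\{\theta:\|\cN_{\theta,U}-\tilde\cN\|_{(k)}\le\eps\}\le e^{-n}.
\]
\end{lemma}
\begin{proof}
Let $\theta,\theta'\in\cB^r$ both lie in this set, fix $j$, and put $X=\theta_j-\theta_j'$. On the input $k^{-1/2}\sum_{i=1}^k\ket i\otimes\overline{V_jS}\ket i$, the outputs of the two channels differ by $X^S/(kb)$. Hence $\|X^S\|_1\le2\eps kb$ for every $S$. The definition of $\cB$ gives $\E_S\|X^S\|_4^4\le192\sigma^4(kb)^3$. By H\"older's inequality,
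\[
\E_S\|X^S\|_2^2\le\big(\E_S\|X^S\|_1\big)^{2/3}\big(\E_S\|X^S\|_4^4\big)^{1/3}\le10K^{-2/3}\sigma^2k^2b^2 .
\]
For a bound in the other direction, let $P=SS^\dagger$. If $m\ge2$, then $\E[P\otimes P]=\beta_1\dI+\beta_2F$, where $F$ is the flip operator and
\[
\beta_1=\frac{k(km-1)}{m(m^2-1)}\ge\frac{k^2}{2m^2},\qquad\beta_2=\frac{k(m-k)}{m(m^2-1)}\ge0 .
\]
So $\E_S\|X^S\|_2^2=\beta_1\|X\|_2^2+\beta_2\|\tr_1X\|_2^2\ge\frac{k^2}{2m^2}\|X\|_2^2$. This lower bound is trivial when $m=1$.

Combining the two bounds and summing over $j$ yields $\|\theta-\theta'\|_2^2\le s\sigma^2n$ with $s=27K^{-2/3}$. The set therefore lies in a Euclidean ball of radius $\sigma\sqrt{sn}$. This ball has volume at most $(2\pi es\sigma^2)^{n/2}$, and hence Gaussian measure at most $(es)^{n/2}$. Conditioning on $\cB^r$ multiplies the measure by at most $2^r\le2^n$. Finally, $(4es)^{n/2}\le e^{-n}$ for large $K$.
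\end{proof}

Run a correct strategy on $\cN_{\theta,U}$, with seed $R$ and outcomes $Y=(Y_1,\dots,Y_N)$. The event $\|\cN_{\theta,U}-\tilde\cN\|_{(k)}\le\eps$ has probability at least $2/3$. If $\theta$ is resampled independently of $(U,R,Y)$, it has probability at most $e^{-n}$ by Lemma~\ref{lem:ball}. Data processing for the relative entropy then bounds the mutual information:
\begin{equation}\label{fano}
\cI(\theta:Y\,|\,U,R)=\cI(\theta:U,R,Y)\ge\tfrac23n-\log2\ge\tfrac n3\ge\tfrac18amb^2 .
\end{equation}
The next lemma is the only place where the two models differ.

\begin{lemma}\label{lem:info}
We have $\cI(\theta:Y\,|\,U,R)\le\sigma^2N$. For a non-adaptive strategy, $\cI(\theta:Y\,|\,U,R)\le2\sigma^2Nm/a$.
\end{lemma}
\begin{proof}
Fix $U$ and $R$, and let $p_\theta(y)$ be the law of $Y$. Discard the outcomes with $T_x=0$, so that $p_\theta(y)>0$ on $\cB^r$. Apply \eqref{lsi} to $\theta\mapsto p_\theta(y)$, sum over $y$, and average over $U$ and $R$. This gives
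\[
\cI(\theta:Y\,|\,U,R)\le\frac{\sigma^2}2\,\E\|\nabla_\theta\log p_\theta(Y)\|^2
=\frac{\sigma^2}2\sum_{t=1}^N\E\|\nabla_\theta\log p_\theta(Y_t\,|\,Y_{<t})\|^2 .
\]
The equality holds because each gradient in the sum has mean zero given $(\theta,U,R,Y_{<t})$.

Consider step $t$, with operators $T_x$ and probabilities $p(x)=\tr(T_xJ_{\theta,U})\ge\tr T_x/(2b)$. The gradient of $p(x)$ in $\theta_j$ is the projection on $\cH$ of the positive matrix $\frac1b(V_j^\dagger\otimes\dI)T_x(V_j\otimes\dI)$. Its norm is at most the trace of that matrix. This trace equals $\frac1b\tr(T_x)\tr(P_j\tau_x)$, where $P_j=V_jV_j^\dagger$ and $\tau_x=\tr_2T_x/\tr T_x$ is a state. Therefore
\begin{equation}\label{fisher}
\sum_x\frac{\|\nabla p(x)\|^2}{p(x)}\le\frac2b\sum_x\tr T_x\sum_{j=1}^r\big(\tr P_j\tau_x\big)^2 .
\end{equation}
The inner sum is at most $1$, so \eqref{tester} bounds the right side by $2$. This proves the first claim.

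For a non-adaptive strategy, the $T_x$ depend on $R$ only and are thus independent of $U$. By convexity in $\tau_x$, the expectation $\E_U(\tr P_j\tau_x)^2$ is at most its value for a pure state, which is $\frac{m(m+1)}{a(a+1)}\le\frac{2m^2}{a^2}$. Since $r\le a/m$, the right side of \eqref{fisher} has expectation at most $4m/a$.
\end{proof}

For an adaptive strategy, \eqref{fano} and Lemma~\ref{lem:info} give $N\ge kamb^3/(8K^2\eps^2)$, and we take the largest $m$ allowed by \eqref{m}. For a non-adaptive strategy we take $m=k$ and obtain $N\ge ka^2b^3/(16K^2\eps^2)$.
\end{proof}

\section{Upper bound}
We now give algorithms that match both bounds.

\begin{theorem}\label{thm:ub}
Let $1\le k\le a$ and $\eps\le1$. There are correct ancilla-free incoherent strategies with the following costs:
\begin{enumerate}
\item[(i)] a non-adaptive one with $N=\cO\big(ka^2b(a+b^2)/\eps^2\big)$;
\item[(ii)] an adaptive one with $N=\cO\big(ka^2b(a+b)/\eps^2+k^2ab^3\log(ab)/\eps^4\big)$.
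\end{enumerate}
\end{theorem}

When $a\le b$, these costs are $\cO(ka^2b^3/\eps^2)$ and $\cO(k^2ab^3\log(ab)/\eps^4)$. An adaptive learner may run the cheaper of the two, so Theorems~\ref{thm:lb} and~\ref{thm:ub} imply the Main Theorem.

Both algorithms work in the $1\to2$ norm. By the following lemma, it suffices to reach precision $\eta_0:=\eps/\sqrt{2kb}$ in that norm.

\begin{lemma}\label{lem:norms}
Every Hermiticity-preserving map $\Phi$ satisfies $\|\Phi\|_{(k)}\le\sqrt{2kb}\,\|\Phi\|_{1\to2}$.
\end{lemma}
\begin{proof}
By convexity we may take a pure input, with Schmidt decomposition $\sum_i\sqrt{p_i}\ket{f_i}\ket{e_i}$. The output has size $kb$, and its squared $2$-norm is $\sum_{i,j}p_ip_j\|\Phi(\ket{e_i}\bra{e_j})\|_2^2$. Write $\ket{e_i}\bra{e_j}=X+\mathrm iY$ with $X,Y$ Hermitian of trace norm at most $1$. Then $\|\Phi(\ket{e_i}\bra{e_j})\|_2^2=\|\Phi(X)\|_2^2+\|\Phi(Y)\|_2^2\le2\|\Phi\|_{1\to2}^2$. The Cauchy--Schwarz inequality completes the proof.
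\end{proof}

\paragraph{Snapshots and probes} A \emph{snapshot} of a state $\omega$ on $\dC^b$ is the matrix $\xi=(b+1)\proj u-\dI$, where $u$ is the basis vector observed when $\omega$ is measured in a fresh Haar-random basis. The vector $u$ has density $b\bra u\omega\ket u$ with respect to the Haar measure. A \emph{probe} is a pair $(w,\xi)$, where $w\in\dC^a$ is a Haar-random unit vector and $\xi$ is a snapshot of $\cN(w)$. Define
\[
h_v(w)=a\big((a+1)|\langle v|w\rangle|^2-1\big).
\]
A Haar vector in dimension $D$ has $\E\proj u^{\otimes2}=\frac{\dI+F}{D(D+1)}$, and every snapshot satisfies $\xi^2=(b-1)\xi+b\dI$. It follows that
\begin{equation}\label{moments}
\E\xi=\omega,\qquad\E\xi^2\preceq2b\dI,\qquad\E\big[h_v(w)\proj w\big]=\proj v .
\end{equation}
Also $|h_v|\le a^2$. Since $\E|\langle v|w\rangle|^{2p}\le p!/a^p$, the variable $h_v(w)$ is $3a$-subexponential.

\begin{lemma}\label{lem:mgf}
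Let $W$ be a traceless Hermitian $b\times b$ matrix with $\|W\|_2\le1$.
\begin{enumerate}
\item[(a)] For a Haar vector $u$, the variable $b\bra uW\ket u$ is $C$-subexponential.
\item[(b)] For a probe $(w,\xi)$ and a unit vector $v$, the variable $Z=\tr\big[W(h_v(w)\xi-\cN(v))\big]$ satisfies $\E e^{\lambda Z}\le e^{C\lambda^2a^2}$ whenever $|\lambda|\le c/a^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $u=g/\|g\|$ for a standard complex Gaussian vector $g$. Then $b\bra uW\ket u=\E[\bra gW\ket g\,|\,u]$. In an eigenbasis of $W$ we have $\bra gW\ket g=\sum_iW_{ii}(|g_i|^2-1)$, which is $C$-subexponential. The claim follows from Jensen's inequality.

(b) By \eqref{moments}, $\E Z=0$. Given $w$, the density of $u$ has $L^2$ norm at most $\sqrt2$. So by (a) and Cauchy--Schwarz, $\tr(W\xi)=(b+1)\bra uW\ket u$ is $C$-subexponential conditionally on $w$. For $p\ge2$ we have $\E|h_v|^p\le a^{2(p-2)}\E h_v^2\le Ca^{2p-2}$. Hence $\E|Z|^p\le C^pp!\,a^{2p-2}$, and summing the exponential series gives the claim.
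\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(i)]
We use linear inversion, as in \cite{SKKG22,Ouf23}. Take $N$ independent probes and define a linear map by
\[
\hat\cN(v)=\frac\dI b+\frac1N\sum_{t=1}^Nh_v(w_t)\Big(\xi_t-\frac\dI b\Big).
\]
The error $(\hat\cN-\cN)(v)$ is traceless. For $W$ as in Lemma~\ref{lem:mgf}, a Chernoff bound shows that $\tr[W(\hat\cN-\cN)(v)]>\eta_0/8$ with probability at most $e^{-cN\eta_0^2/a^2}$. Take a union bound over $v\in\cV$ and over a $1/2$-net of these $W$, of size at most $5^{b^2}$. By \eqref{net}, $N=\cO(a^2(a+b^2)/\eta_0^2)$ probes give $\|\hat\cN-\cN\|_{1\to2}\le\eta_0/2$ with probability at least $2/3$. A channel closest to $\hat\cN$ in this norm is then within $\eta_0$ of $\cN$.
\end{proof}

\paragraph{Estimating the error on every input} The adaptive algorithm repeatedly halves the error of a known channel $\cM$. It begins each halving by measuring how wrong $\cM$ is on each input. Compared with learning the error itself, this replaces the factor $a+b^2$ in the cost by $a+b$.

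\begin{lemma}\label{lem:dist}
Let $\eta\in(0,2]$ and $\kappa\in(0,1)$, and let $\cM$ be a known channel with $\|\cN-\cM\|_{1\to2}\le\eta$. From $\cO(\kappa^{-7}a^2(a+b)/\eta^2)$ non-adaptive ancilla-free measurements one can compute numbers $Q(v)$ such that, with probability at least $1-\kappa$,
\begin{equation}\label{Q}
\big|Q(v)-\|(\cN-\cM)(v)\|_2^2\big|\le\kappa\eta^2\qquad\text{for all }v\in\cV .
\end{equation}
\end{lemma}
\begin{proof}
Put $X_v=(\cN-\cM)(v)/\eta$, which is traceless with $\|X_v\|_2\le1$. Draw $L=\lceil Ca/(\kappa^4b)\rceil$ independent Haar unitaries $U_i$ of size $b$, and let $u_{ij}=U_i\ket j$. Define
\[
z_{ij}(v)=\sqrt{b(b+1)}\,\bra{u_{ij}}X_v\ket{u_{ij}},\qquad
F_v=\frac1{Lb}\sum_{i,j}\varphi(z_{ij}(v)),\qquad\varphi(z)=\min\{z^2,H^2\},
\]
where $H=C/\sqrt\kappa\ge1$. The truncation is needed because $\sum_j z_{ij}^2$ has heavy tails when $X_v$ has low rank.

We first show that $F_v$ is close to $\|X_v\|_2^2$. We have $\E z_{ij}^2=\|X_v\|_2^2$, and $\E z_{ij}^4\le C$ by Lemma~\ref{lem:mgf}(a). Since $0\le z^2-\varphi(z)\le z^4/H^2$, a large enough constant in $H$ gives $|\E F_v-\|X_v\|_2^2|\le\kappa/3$. The function $\varphi$ is $2H$-Lipschitz, and for unitaries $U,U'$,
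\[
\sum_j\big|\bra j(U^\dagger X_vU-U'^\dagger X_vU')\ket j\big|\le\|U^\dagger X_vU-U'^\dagger X_vU'\|_1\le2\|U-U'\|_2 .
\]
So $F_v$ is a $(5H/\sqrt L)$-Lipschitz function of $(U_1,\dots,U_L)$. It therefore deviates from its mean by more than $\kappa/3$ with probability at most $2e^{-c\kappa^3Lb}$. By the choice of $L$ and a union bound, with probability at least $1-\kappa/2$ we have $|F_v-\|X_v\|_2^2|\le2\kappa/3$ for all $v\in\cV$.

We now keep these bases fixed and estimate all the $F_v$. For $t=1,\dots,n$, draw a Haar vector $w_t$ and a uniform index $i_t\in\{1,\dots,L\}$. Measure $\cN(w_t)$ in the basis $U_{i_t}$, and call the outcome $j_t$. By \eqref{moments},
\[
\hat p_{ij}(v)=\frac1n\sum_{t=1}^nh_v(w_t)\,\mathbf 1\{(i_t,j_t)=(i,j)\}
\quad\text{has mean}\quad p_{ij}(v)=\frac1L\bra{u_{ij}}\cN(v)\ket{u_{ij}} .
\]
For fixed signs $s_{ij}$, the sum $\sum_{i,j} s_{ij}(\hat p_{ij}(v)-p_{ij}(v))$ is an average of $n$ independent centered $Ca$-subexponential variables. Let $\zeta=\kappa\eta/(9H)\le1$ and $n=\lceil Ca^2Lb/\zeta^2\rceil$. Apply Bernstein's inequality and a union bound over the $2^{Lb}|\cV|$ choices of signs and $v$. With probability at least $1-\kappa/2$, we obtain $\sum_{i,j}|\hat p_{ij}(v)-p_{ij}(v)|\le\zeta$ for all $v\in\cV$.

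Define $\hat F_v$ like $F_v$, with $z_{ij}(v)$ replaced by $\sqrt{b(b+1)}\big(L\hat p_{ij}(v)-\bra{u_{ij}}\cM(v)\ket{u_{ij}}\big)/\eta$. The Lipschitz bound on $\varphi$ gives $|\hat F_v-F_v|\le3H\zeta/\eta=\kappa/3$. So $Q(v)=\eta^2\hat F_v$ satisfies \eqref{Q}. The bound on $n$ follows from $Lb=\cO(\kappa^{-4}(a+b))$ and $\zeta^{-2}=\cO(\kappa^{-3}\eta^{-2})$.
\end{proof}

\paragraph{The adaptive algorithm} Let $\cC$ be the set of Choi matrices of the channels within distance $\eta$ of $\cM$ in the $1\to2$ norm. This set is compact and convex. It contains a positive definite matrix, obtained by mixing $\cM$ with a little depolarizing noise. For $X\succeq0$ and $Y\succ0$ define
\[
D(X\|Y)=\tr(X\log X-X\log Y-X+Y)\ge0,\qquad\Pi(Y)=\arg\min_{X\in\cC}D(X\|Y).
\]
The minimizer is positive definite, because $x\log x$ has slope $-\infty$ at $0$. The Pythagorean inequality for Bregman projections gives
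\begin{equation}\label{pyth}
D(X\|\Pi(Y))\le D(X\|Y)\qquad\text{for all }X\in\cC .
\end{equation}
Algorithm~\ref{alg} maintains a hypothesis in $\cC$ and a weight for each input in $\cV$. Each round uses the channel twice, once to correct the hypothesis and once to correct the weights. Only the inputs $v_t$ are adaptive. All measurement bases can be drawn in advance.

\begin{algorithm}[h]
\caption{Halving the error of a known channel $\cM$ with $\|\cN-\cM\|_{1\to2}\le\eta$.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\cM$, $\eta\in(0,2]$ and a small parameter $\kappa>0$.
\State Compute $(Q(v))_{v\in\cV}$ as in Lemma~\ref{lem:dist}.
\State Set $T=\lceil\kappa^{-2}(a^3/\eta^2+ab\log(ab)/\eta^4)\rceil$, $\ \alpha=\kappa\eta^2/b$ and $\lambda=\kappa/a^2$.
\State Set $J_1=\Pi(\dI/b)$, and $\mu_1(v)=1$ for all $v\in\cV$.
\For{$t=1,\dots,T$}
\State Let $\cN_t$ be the channel with Choi matrix $J_t$, and let $\Delta_t=\cN_t-\cM$.
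\State Draw $v_t\in\cV$ with probability proportional to $\mu_t$, and take a snapshot $\xi_t$ of $\cN(v_t)$.
\State Set $G_t=\proj{v_t}^T\otimes(\cN_t(v_t)-\xi_t)$ and $J_{t+1}=\Pi\big(\exp(\log J_t-\alpha G_t)\big)$.
\State Take a fresh probe $(w_t,\xi_t')$. For all $v\in\cV$ set
\State \qquad $g_t(v)=Q(v)+\|\Delta_t(v)\|_2^2-2\tr\big[\Delta_t(v)\big(h_v(w_t)\xi_t'-\cM(v)\big)\big]$,
\State \qquad $\mu_{t+1}(v)=\mu_t(v)\,e^{\lambda g_t(v)}$.
\EndFor
\State \Return the channel $\bar\cN=\frac1T\sum_{t=1}^T\cN_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness} Assume that $\|\cN-\cM\|_{1\to2}\le\eta$, so that $J:=J_\cN\in\cC$. Assume also that $\kappa$ is below a small universal constant. We condition on values $Q(v)$ that satisfy \eqref{Q}. Write $\E_t$ for the expectation given everything before round $t$, and let
\[
\ell_t(v)=\|(\cN_t-\cN)(v)\|_2^2\in[0,4\eta^2].
\]
The first lemma says that the hypotheses are accurate on the inputs that are drawn.

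\begin{lemma}\label{lem:hyp}
$\E\,\frac1T\sum_t\ell_t(v_t)\le6\kappa\eta^2$.
\end{lemma}
\begin{proof}
We have $\alpha\|G_t\|_\infty\le\alpha(b+1)\le1$. Apply \eqref{pyth}, the Golden--Thompson inequality, and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$:
\begin{align*}
D(J\|J_{t+1})-D(J\|J_t)&\le\alpha\tr(JG_t)+\tr\exp(\log J_t-\alpha G_t)-\tr J_t\\
&\le-\alpha\tr[(J_t-J)G_t]+\alpha^2\tr(J_tG_t^2).
\end{align*}
Condition on the past and on $v_t$. By \eqref{moments}, the quantity
\[
\tr[(J_t-J)G_t]=\tr\big[(\cN_t-\cN)(v_t)\,(\cN_t(v_t)-\xi_t)\big]
\]
has mean $\ell_t(v_t)$. Since $(A-B)^2\preceq2A^2+2B^2$ for Hermitian $A$ and $B$, the quantity $\tr(J_tG_t^2)=\tr[\cN_t(v_t)(\cN_t(v_t)-\xi_t)^2]$ has mean at most $2+4b\le5b$. Finally, $\tr J=a$ gives $D(J\|J_1)\le D(J\|\dI/b)\le a\log(ab)$. Summing over $t$, we obtain
\[
\E\,\frac1T\sum_t\ell_t(v_t)\le\frac{a\log(ab)}{\alpha T}+5\alpha b\le6\kappa\eta^2.\qedhere
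\]
\end{proof}

The second lemma says that the drawn inputs are nearly the worst ones.

\begin{lemma}\label{lem:input}
$\E\max_{v\in\cV}\frac1T\sum_t\ell_t(v)\le2\,\E\,\frac1T\sum_t\ell_t(v_t)+C\kappa\eta^2$.
\end{lemma}
\begin{proof}
Expanding the square gives
\[
\ell_t(v)=\|(\cN-\cM)(v)\|_2^2+\|\Delta_t(v)\|_2^2-2\tr\big[\Delta_t(v)\,(\cN-\cM)(v)\big].
\]
Hence $g_t(v)=\ell_t(v)+\delta(v)+Z_t(v)$, where $|\delta(v)|\le\kappa\eta^2$ by \eqref{Q}, and
\[
Z_t(v)=-2\tr\big[\Delta_t(v)\big(h_v(w_t)\xi_t'-\cN(v)\big)\big].
\]
The matrix $\Delta_t(v)$ is traceless and is determined before round $t$. Its $2$-norm is at most $\eta$ because $J_t\in\cC$. As $\lambda a^2=\kappa$ is small, Lemma~\ref{lem:mgf}(b) gives
\begin{equation}\label{noise}
\E_t\,e^{\pm\lambda Z_t(v)}\le e^{C\lambda\kappa\eta^2}.
\end{equation}
Let $S_t=\sum_v\mu_t(v)$. We have $0\le\lambda\ell_t\le1$, and $e^x\le1+2x$ on $[0,1]$. So
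\[
\E_t\frac{S_{t+1}}{S_t}\le e^{C\lambda\kappa\eta^2}\sum_v\frac{\mu_t(v)}{S_t}e^{\lambda\ell_t(v)}\le\exp\big(C\lambda\kappa\eta^2+2\lambda\,\E_t\ell_t(v_t)\big).
\]
Jensen's inequality and summation over $t$ yield
\[
\E\log S_{T+1}\le\log|\cV|+C\lambda T\kappa\eta^2+2\lambda\,\E\sum_t\ell_t(v_t).
\]
On the other hand, $S_{T+1}\ge\mu_{T+1}(v)$ for every $v$, so
\[
\log S_{T+1}\ge\lambda\max_v\sum_t\ell_t(v)-\lambda T\kappa\eta^2-\max_v\Big(-\lambda\sum_tZ_t(v)\Big).
\]
By Jensen's inequality and \eqref{noise}, the last maximum has expectation at most
\[
\log\sum_v\E\,e^{-\lambda\sum_tZ_t(v)}\le\log|\cV|+C\lambda T\kappa\eta^2 .
\]
Combine the last three displays and divide by $\lambda T$. The lemma follows because $\log|\cV|/(\lambda T)\le Ca^3/(\kappa T)\le C\kappa\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(ii)]
By convexity, $\|(\bar\cN-\cN)(v)\|_2^2\le\frac1T\sum_t\ell_t(v)$. Together with \eqref{net} and Lemmas~\ref{lem:hyp} and~\ref{lem:input}, this gives $\E\|\bar\cN-\cN\|_{1\to2}^2\le C\kappa\eta^2$, conditionally on \eqref{Q}. Apply Markov's inequality and add the failure probability of Lemma~\ref{lem:dist}. We conclude that Algorithm~\ref{alg} returns a channel with $\|\bar\cN-\cN\|_{1\to2}\le\eta/2$, except with probability $C\kappa$. The number of measurements it makes is
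\[
\cO\big(\kappa^{-7}f(\eta)\big),\qquad\text{where }f(\eta)=\frac{a^2(a+b)}{\eta^2}+\frac{ab\log(ab)}{\eta^4}.
\]
Start from the completely depolarizing channel, whose error is at most $2$. Call the algorithm with $\eta=2,1,\frac12,\dots$, each time on the previous output, and stop after the first call with $\eta/2\le\eta_0$. Number the calls $s=0,1,\dots$ backwards from the last one, so that call $s$ has $\eta\ge2^s\eta_0$. In call $s$ use $\kappa=c\,2^{-s/7}$.

For a small enough $c$, the failure probabilities sum to at most $1/3$. Since $f(2^s\eta_0)\le4^{-s}f(\eta_0)$, the total cost is $\sum_s\cO(2^{-s}f(\eta_0))=\cO(f(\eta_0))$. Substituting $\eta_0=\eps/\sqrt{2kb}$ and applying Lemma~\ref{lem:norms} proves the theorem.
\end{proof}

\section{Conclusion and open questions}
For $\din\le\dout$, we have found the cost of incoherent process tomography in every norm $\|\cdot\|_{(k)}$ from the induced trace norm to the diamond norm. Up to one logarithm, adaptivity saves a factor $\max\{1,\eps^2\din/k\}$, and ancillas save nothing.

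Several questions remain. First, can the logarithm be removed, and what are the complexities when $\din\gg\dout$? Theorems~\ref{thm:lb} and~\ref{thm:ub} hold in that regime but need not match. Second, Algorithm~\ref{alg} stores $e^{\cO(\din)}$ weights and adapts in every round. Can its sample complexity be reached in time polynomial in the dimensions, or with few rounds of adaptivity? Finally, what is the complexity in the induced trace norm when entangled measurements are allowed? We expect $\tilde\Theta(d^3/\eps^2)$, which at constant precision is less than the number of parameters of a channel.

\end{document}
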